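\documentclass{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\al}{\mathrm{align}}

\title{\Large Exact Asymptotics of Mean-field Neural Networks\\ for Finite-sum Problems in the Proportional Regime}
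\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic fictitious play and the mean-field Langevin dynamics train an infinitely wide two-layer network by minimizing an entropy-regularized empirical risk. We determine what the minimizer learns when the sample size is proportional to the input dimension. For Gaussian inputs, multi-index labels and general bounded smooth activations, the dual problem converges to a dimension-free, strongly concave problem. This holds at every sample ratio and every temperature, including those where the proximal Gibbs measure is a spin glass. The solution of the limiting problem gives the optimal value, the distribution of the training outputs, and the large deviations of the learned features. It also gives the exact test error for noisy regression, and for classification with an arbitrarily small amount of random label smoothing. As a consequence, we obtain an exact criterion for the onset of feature learning. The proof rests on a lower bound for the perceptron free energy that remains valid when the dual variables are chosen after seeing the data.
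\end{abstract}

\section{Introduction}

We study the solution of the entropy-regularized finite-sum problem
\begin{equation}\label{eq:primal}
\min_{\mu}\Big\{\cL(\mu)=\frac1n\sum_{i=1}^n\ell\big(y_i,f_\mu(x_i)\big)+\lambda\,\KL(\mu\|\nu)\Big\},
\qquad f_\mu(x)=\int h(\theta,x)\,\rd\mu(\theta),
\end{equation}
where $h(\theta,\cdot)$ is a neuron and $\nu$ is a Gaussian reference measure. Noisy gradient descent with weight decay minimizes this objective for a two-layer network in the mean-field regime \citep{mei2018}. Global convergence rates are known for the mean-field Langevin dynamics \citep{nitanda2022,chizat2022} and for the entropic fictitious play (EFP) of \citet{chen2023efp}. \citet{nitanda2023} analyzed EFP through the $n$-dimensional dual of \eqref{eq:primal}. They closed by asking how the resulting model generalizes, particularly in classification.

Later work answered with upper bounds. When the label depends on a few directions of $x\in\bR^d$, a regularization $\lambda\asymp1/d$ and a sample size essentially linear in $d$ suffice \citep{suzuki2023,mousavi2025}; see also \citet{shang2026} for localization of the learned features. This is the regime in which mean-field networks outperform kernel methods. The bounds become informative once $n/d$ is large. They do not give the error at a given ratio $n/d$, nor the point at which features begin to be learned.

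Exact high-dimensional results are available for linear and single-layer models \citep{thrampoulidis2018,camilli2026}, for random features \citep{mei2022}, and for Bayes-optimal networks of fixed width \citep{aubin2018}. For global minimizers of wide networks, \citet{erba2025} treat the quadratic activation by reducing it to matrix sensing. The dynamics of gradient descent at $n\asymp d$ is studied by \citet{montanari2025} and \citet{montanari2026}. We know of no exact result for the global minimizer of \eqref{eq:primal} at $n\asymp d$ with a general activation.

Our starting point is the dual objective used by \citet{nitanda2023}. When $n\asymp d$ and $\lambda\asymp1/d$, its log-partition function is the free energy of a \emph{random perceptron} with one potential per sample. For a fixed bounded continuous potential, an exact formula for this free energy was recently proved by \citet{openai2026}. Such a formula cannot be substituted into the dual problem. The $n$ dual variables are optimized \emph{after} the data are drawn, and this changes the free energy at leading order. We show that the dual variables can exploit the data only through directions reached by finitely many matrix--vector products, and that these directions have a simple joint limit.

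\subsection{Our Contributions}

\begin{itemize}[itemsep=0mm,leftmargin=*]
\item We identify the limit of \eqref{eq:primal} for all $\alpha=\lim n/d$ and all temperatures (Theorem~\ref{thm:main}). We assume neither log-concavity nor replica symmetry.
\item We derive the limiting distribution of the prediction at a fresh input, and hence the test error (Theorem~\ref{thm:test}). This is the only result that needs the labels to have a density.
\item We give an exact criterion for whether the neurons align with the target directions (Theorem~\ref{thm:feature}). For even activations and binary labels, the dual variable in the criterion reduces to two numbers (Corollary~\ref{cor:even}).
\end{itemize}

Several ideas in the proof come from spin glass theory. The use of nearly orthogonal replicas to obtain uniform concentration is due to \citet{subag2024}, and our functional $\cP_0$ is a perceptron analogue of the generalized Thouless--Anderson--Palmer correction of \citet{chen2023tap}. Our representation of the data adapts Gaussian bidiagonalization \citep{silverstein1985} and the conditioning argument of \citet{bolthausen2014}. For mixed $p$-spin models, \citet{sellke2024} used message passing to reach the center of the Gibbs measure.

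\subsection{Notations}

$\|\cdot\|$ denotes the Euclidean, $\ell^2$ or operator norm, and $\id(t)=t$. The uniform distribution on the unit sphere of $\bR^N$ is $\omega_N$. For a matrix $M$ and a subspace $E$, $M|_E$ is the restriction of $M$ written in an orthonormal basis of $E$. A Gaussian matrix has i.i.d.\ $\cN(0,1)$ entries. Constants $c,C>0$ do not depend on the dimension and may change between lines. Limits of random quantities are in probability. We set $\psi(s)=s-1-\log s$.

\section{Preliminaries}
\subsection{Problem Setup}

A neuron is $\theta=(b,w)$, where $b$ ranges over a finite set and $w\in\bR^d$. Its output is $h(\theta,x)=\sigma_b(w\cdot x)$, so $b$ can encode an output weight and a bias. Under $\nu$, the index $b$ is uniform and $w\sim\cN(0,I_d/d)$ is independent of it. Up to a constant, the regularizer in \eqref{eq:primal} is therefore $\lambda'\bE_\mu\|w\|^2+\lambda\,\mathrm{Ent}(\mu)$, where $\mathrm{Ent}$ is the negative entropy and $\lambda'=\lambda d/2$. Other values of $\lambda'$ amount to rescaling the activations.

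\begin{assumption}\label{as:main}
\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item The samples are i.i.d.\ with $x\sim\cN(0,I_d)$. Let $z=U^\top x\in\bR^k$, where $U$ has orthonormal columns and $k\ge1$ is fixed. The label $y$ is bounded. Its conditional law given $x$ depends only on $z$, and does not depend on $d$.
\item Each $\sigma_b$ is smooth, $|\sigma_b|\le B$, and each of its derivatives is bounded.
\item $\ell(y,v)=A(v)-yv$ with $A\in C^2$ and $A''>0$.
\item $n/d\to\alpha\in(0,\infty)$ and $\lambda=1/(\beta n)$ for a fixed $\beta>0$. We write $\tau=\lim\lambda d=1/(\alpha\beta)$.
\end{enumerate}
\end{assumption}

This assumption holds throughout. Only the values of $A$ on $[-B,B]$ matter, so we modify $A$ elsewhere to have $c\le A''\le C$. The Fenchel conjugate $\ell^*(y,g)=A^*(y+g)$ is then smooth and strongly convex in $g$. Set $L=\max_{|v|\le B}|A'(v)|+\sup|y|$.

For $g\in[-L,L]^n$ and a bounded Lipschitz function $\phi$ on $\bR^k$, define
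\begin{align*}
F_n(g;\phi)&=\frac1d\log\int\exp\Big(d\,\phi(U^\top w)-\beta\sum_{i=1}^ng_i\sigma_b(w\cdot x_i)\Big)\rd\nu(b,w),\\
\cD_n(g)&=-\frac1n\sum_{i=1}^n\ell^*(y_i,g_i)-\lambda d\,F_n(g;0).
\end{align*}
The function $\phi$ serves only to track the features. Let $\mu_n$ be the minimizer of $\cL$ and put $f_n=f_{\mu_n}$. By duality \citep{nitanda2022,nitanda2023}, $\min\cL=\max\cD_n$. The maximizer $g^n$ satisfies
\begin{equation}\label{eq:kkt}
g^n_i=A'(f_n(x_i))-y_i,\qquad \frac{\rd\mu_n}{\rd\nu}\propto\exp\Big(-\beta\sum_ig_i^n\sigma_b(w\cdot x_i)\Big).
\end{equation}
Expanding $\cL$ around $\mu_n$ and using \eqref{eq:kkt} gives
\begin{equation}\label{eq:growth}
\cL(\mu)-\min\cL\ \ge\ \frac cn\sum_i\big(f_\mu(x_i)-f_n(x_i)\big)^2+\lambda\KL(\mu\|\mu_n).
\end{equation}
We call a data-dependent sequence $\mu$ a \emph{near-minimizer} if $\cL(\mu)-\min\cL\to0$.

\begin{remark}
Discrete-time EFP with exact Gibbs measures is a generalized conditional gradient method. With step sizes $2/(t+2)$ its suboptimality after $t$ steps is at most $C/t$ \citep{bach2015}. Its iterates are therefore near-minimizers whenever $t\to\infty$ with $d$, however slowly.
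\end{remark}

\subsection{Example Applications}

\begin{example}[Regression]\label{ex:reg}
The choice $A(v)=v^2/2$ gives the squared loss. We may take $\tanh$ neurons and labels $f_*(z)+\text{Gaussian noise}$, clipped at a level above $B$.
\end{example}

\begin{example}[Classification]\label{ex:cls}
The choice $A(v)=\log(1+e^v)$ gives the logistic loss. The sparse parity problem is $y=\one\{z_1\cdots z_k>0\}$. By \emph{random label smoothing} we mean that each label is replaced, with some fixed positive probability, by a uniform number in $[0,1]$.
\end{example}

\section{The Limiting Dual Problem}
\subsection{Free Energy of a Single Neuron}

A random smooth function $u:\bR\to\bR$ is an \emph{admissible potential} if $|u(0)|$ and each $\|u^{(j)}\|_\infty$, $j\ge1$, have deterministic bounds. We identify a probability measure on $[0,1]$ with its distribution function $\zeta$, and set
\[
\Lambda(q)=\int_q^1\zeta(s)\,\rd s,\qquad S(\zeta)=\frac12\int_0^1\Big(\frac1{\Lambda(q)}-\frac1{1-q}\Big)\rd q\ \ge0 .
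\]
Let $\Phi^u_\zeta(q,t)$ solve the Parisi equation
\[
\partial_q\Phi+\tfrac12\partial_t^2\Phi+\tfrac12\zeta(q)(\partial_t\Phi)^2=0,\qquad\Phi(1,\cdot)=u .
\]
With infima taken over $\zeta$ such that $S(\zeta)<\infty$, define
\begin{align*}
\cP(u)&=\inf_\zeta\Big\{S(\zeta)+\alpha\,\bE\,\Phi^u_\zeta(0,0)\Big\},\\
\cP_0(u)&=\inf_\zeta\Big\{S(\zeta)+\alpha\,\bE\min_{t\in\bR}\Big[\Phi^u_\zeta(0,t)+\frac{t^2}{2\Lambda(0)}\Big]\Big\}.
\end{align*}
For $M\in\bR^{n\times N}$ and a list of functions $\bu=(u_1,\dots,u_n)$, the perceptron free energy is
\[
p(\bu,M)=\frac1N\log\int\exp\Big(\sum_iu_i\big((Mw)_i\big)\Big)\rd\omega_N(w).
\]
We write $\cP_0(\bu)$ for $\cP_0$ of a uniformly chosen entry of $\bu$. In the next two propositions, $M$ is Gaussian and $n/N\to\alpha$.

\begin{proposition}[Independent potentials]\label{prop:perceptron}
If the $u_i$ are i.i.d.\ copies of an admissible $u$, independent of $M$, then $p(\bu,M)\to\cP(u)$.
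\end{proposition}

A formula of this form was predicted by \citet{gyorgyi2000}. Proposition~\ref{prop:perceptron} should be regarded as a version of the result of \citet{openai2026} for random, unbounded potentials. We prove it in Appendix~\ref{app:perceptron}, because the next result needs information on overlaps from that proof.

\begin{proposition}[Adversarial potentials]\label{prop:robust}
Let $\mathcal U$ be a finite set of bounded, deterministic admissible potentials, and let $\epsilon,K>0$. For large $N$, with probability at least $1-e^{-KN}$,
\[
p(\bu,M)\ge\cP_0(\bu)-\epsilon\qquad\text{simultaneously for all }\bu\in\mathcal U^n .
\]
\end{proposition}

The proof is in Appendix~\ref{app:robust}. The next lemma shows that $\cP_0$ is the free energy that remains after the best linear term is removed from each potential.

\begin{lemma}\label{lem:P0}
\begin{enumerate}[label=(\arabic*),itemsep=0mm]
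\item $\cP_0(u)=\inf_\kappa\cP(u+\kappa\,\id)$, over bounded random variables $\kappa$. One may restrict to functions $\kappa$ of $u$ with $|\kappa|\le\|u'\|_\infty$.
\item $\cP$ and $\cP_0$ are convex and vanish at $0$. When $u$ is replaced by $\tilde u$, each changes by at most $\alpha\bE\|u-\tilde u\|_\infty$. Each also changes by at most $C\,\bE\sup_t|u(t)-\tilde u(t)|/(1+|t|)$, where $C$ depends only on $\alpha$ and the Lipschitz bounds.
\end{enumerate}
\end{lemma}
\begin{proof}
Substitution in the Parisi equation shows that
\begin{equation}\label{eq:shift}
\Phi^{u+\kappa\,\id}_\zeta(q,t)=\Phi^u_\zeta\big(q,t+\kappa\Lambda(q)\big)+\kappa t+\tfrac12\kappa^2\Lambda(q).
\end{equation}
Part (1) follows by minimizing over $\kappa$ at $(0,0)$, since $|\partial_t\Phi^u_\zeta|\le\|u'\|_\infty$. By Proposition~\ref{prop:perceptron}, $\cP$ is a limit of convex functionals, and then $\cP_0$ is convex by (1). The continuity bounds follow from formula \eqref{eq:variation} in the appendix.
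\end{proof}

\subsection{Main Result}

Let $\Omega$ be the probability space generated by $(z,y)$ and an independent sequence of i.i.d.\ standard Gaussians $G_1,G_2,\dots$. Fix an orthonormal basis $(e_t)_{t\ge1}$ of $L^2(\Omega)$ such that
\[
e_t\ \text{ is a function of }\ (z,y,G_1,\dots,G_{t-1}).
\]
To construct one, list the products of an orthonormal basis of $L^2(z,y)$ with the normalized Hermite polynomials in the $G_s$. At step $t$, take the first unused product that involves only $G_1,\dots,G_{t-1}$.

A \emph{type} is a tuple $\vartheta=(b,r,m,\rho)$ with $r\in\bR^k$, $m\in\ell^2$ and $\rho>0$. Its mean preactivation, its cost and its potential are
\[
a_\vartheta=r\cdot z+\sum_{t\ge1}m_t\Big(G_t+\frac{e_t}{\sqrt\alpha}\Big),\qquad
I(\vartheta)=\frac{\|r\|^2+\|m\|^2+\psi(\rho^2)}2,\qquad
u_{g,\vartheta}(t)=-\beta g\,\sigma_b(a_\vartheta+\rho t).
\]
A type describes a cloud of neurons of radius $\rho$. The center of the cloud has component $r$ in the target directions and component $m$ in directions fitted to the sample. The terms $e_t/\sqrt\alpha$ record the effect of that fitting on a training point.

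\begin{definition}[Limiting dual]
For $g\in\cG=\{g\in L^2(\Omega):|g|\le L\}$, let
\[
\Psi(g;r)=\sup_{b,m,\rho}\big\{\cP_0(u_{g,\vartheta})-I(\vartheta)\big\},\qquad
\cD_\infty(g)=-\bE\,\ell^*(y,g)-\tau\sup_{r\in\bR^k}\Psi(g;r).
\]
\end{definition}

By Lemma~\ref{lem:P0}, $\Psi$ is convex and $L^1$-Lipschitz in $g$, and $\Psi(g;r)+\|r\|^2/2$ is bounded and Lipschitz in $r$. Thus $\cD_\infty$ is continuous and strongly concave on $\cG$, and it has a unique maximizer $g_*$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, the following hold.
\begin{enumerate}[label=(\alph*),itemsep=0mm]
\item $\min\cL\to\cD_\infty(g_*)$.
\item For every near-minimizer $\mu$, the empirical law of $\big(z_i,\,y_i,\,A'(f_\mu(x_i))-y_i\big)_{i\le n}$ converges weakly to the law of $(z,y,g_*)$.
\item For every bounded Lipschitz $\phi$,
\[
\frac1d\log\int e^{d\phi(U^\top w)}\rd\mu_n\ \to\ \sup_r\{\phi(r)+\Psi(g_*;r)\}-\sup_r\Psi(g_*;r).
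\]
\end{enumerate}
\end{theorem}

By (c), the features $U^\top w$ concentrate exponentially fast on the maximizers of $\Psi(g_*;\cdot)$. The theorem also implies that these limits do not depend on the basis $(e_t)$.

\section{Convergence of the Dual Problem}

Let $X$ be the matrix with rows $x_i$. We work on the event $\|X\|\le C\sqrt d$, whose probability tends to one. On this event, the exponent defining $F_n$ is bounded by $Cd$ and is $Cd$-Lipschitz in $w$.

\subsection{A Lower Bound for All Dual Vectors}

Let $E\subset\bR^d$ be a subspace of fixed dimension that contains the range of $U$. Under $\nu$ we have $w=v+\rho w'$, where $v\in E$, $\rho>0$ and $w'$ are independent, and $w'$ is uniform on the unit sphere of $E^\perp$. The density of $(v,\rho)$ is $\exp(-dI(v,\rho)+o(d))$ locally uniformly, where $I(v,\rho)=(\|v\|^2+\psi(\rho^2))/2$. Let $\bu^{g,b,v,\rho}$ be the list of potentials $t\mapsto-\beta g_i\sigma_b((Xv)_i+\rho t)$. Laplace's method gives
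\begin{equation}\label{eq:slice}
F_n(g;\phi)=\sup_{b,\,v\in E,\,\rho}\Big\{\phi(U^\top v)-I(v,\rho)+p\big(\bu^{g,b,v,\rho},X|_{E^\perp}\big)\Big\}+o(1),
\end{equation}
uniformly in $g$ and $E$. Since the exponent is bounded by $Cd$, the integral and the supremum can both be restricted to
\begin{equation}\label{eq:range}
\|v\|\le C_0,\qquad 1/C_0\le\rho\le C_0 ,
\end{equation}
for any large enough $C_0$, chosen independently of $\dim E$. On this range the expression in braces is $C$-Lipschitz in $(v,\rho)$.

\begin{lemma}\label{lem:lower}
Fix $\epsilon>0$ and $C_0$. With probability tending to one, for all $g\in[-L,L]^n$, all $b$, and all $v\in\bR^d$ and $\rho$ satisfying \eqref{eq:range},
\[
F_n(g;\phi)\ge\phi(U^\top v)-I(v,\rho)+\cP_0(\bu^{g,b,v,\rho})-\epsilon .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:P0}(2), it suffices to take $\rho$ in a finite grid and $v$ in a deterministic net of size $e^{Cd}$. For each such $v$, apply \eqref{eq:slice} with a deterministic $(k+1)$-dimensional $E$ containing $v$. Then $X|_{E^\perp}$ is Gaussian.

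Round each pair $(g_i,(Xv)_i)$ to a finite grid in $[-L,L]\times[-R,R]$. At most $Cn/R^2$ indices have $|(Xv)_i|>R$. For large $R$ and a fine grid, rounding therefore changes the potentials by an arbitrarily small average uniform norm, and so changes $p$ and $\cP_0$ arbitrarily little. The rounded potentials lie in a fixed finite set. Apply Proposition~\ref{prop:robust} with $K$ large enough for a union bound over the net.
\end{proof}

\subsection{Realizing the Limit Space in the Data}

Choose coordinates in which $X=[Z,Y]$, where $Z$ has rows $z_i$. Then $Y$ is Gaussian with $d'=d-k$ columns and is independent of $(z_i,y_i)_i$. All our statements are invariant under right rotations of $Y$, so we may replace $Y$ by any matrix with the same law up to such a rotation.

Take $n$ independent copies of $\Omega$, one per sample. For a random variable $g$ on $\Omega$, the boldface $\bg\in\bR^n$ lists its copies. Let $\hat e_1,\hat e_2,\dots$ be the Gram--Schmidt orthonormalization of $\mathbf e_1,\mathbf e_2,\dots$, completed by a fixed rule in case of linear dependence. Let $Q_t$ project onto the orthogonal complement of $\hat e_1,\dots,\hat e_t$. Let $\chi_t$ be independent chi variables with $d'-t+1$ degrees of freedom. For fixed $T$, define $Y^{(T)}$ by its columns:
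\[
Y_t=\chi_t\hat e_t+Q_t\mathbf G_t\quad(t\le T),\qquad Y_t=Q_T\mathbf G_t\quad(T<t\le d').
\]
Let $\mathcal F_T$ be generated by $(z_i,y_i)_i$ and $(\mathbf G_t,\chi_t)_{t\le T}$.

\begin{lemma}\label{lem:rep}
Let $T\le T'$. Conditionally on $\mathcal F_T$, the last $d'-T$ columns of $Y^{(T')}$ have, up to a right rotation, the law of $Q_TM$ with $M$ Gaussian. In particular, we may take $Y=Y^{(T')}$. With this choice, let $\vartheta$ be a type with $m\in\bR^{T'}$, and put $v=(r,m,0)\in\bR^d$. Then $\|Xv-\mathbf a_\vartheta\|/\sqrt n\to0$.
\end{lemma}
\begin{proof}
The vector $\hat e_{T+1}$ is $\mathcal F_T$-measurable. We have $Q_TM=\hat e_{T+1}\xi^\top+Q_{T+1}M$, where $\xi\sim\cN(0,I_{d'-T})$ is independent of the second term. Rotating $\xi$ onto the first axis does not change the law of that term, and produces the last $d'-T$ columns of $Y^{(T+1)}$. The first claim follows by induction, and its case $T=0$ is the second claim.

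The law of large numbers gives $\mathbf e_s\cdot\mathbf e_t/n\to\one\{s=t\}$, so $\|\hat e_t-\mathbf e_t/\sqrt n\|\to0$. Also $\chi_t/\sqrt n\to\alpha^{-1/2}$ and $\bE\|\mathbf G_t-Q_t\mathbf G_t\|^2=t$. This proves the last claim.
\end{proof}

If $g$ depends only on $(z,y,G_1,\dots,G_{T_0})$, the joint law of $\bg$, $(z_i,y_i)_i$ and $YY^\top$ is the same for all $T'\ge T_0$. We may therefore enlarge $T'$ freely.

We need one more observation. Suppose that $\|M\|\le C\sqrt N$, that $n\le CN$, and that $|u_i(0)|$ and $\|u_i'\|_\infty$ are uniformly bounded. If $E'\subset\bR^N$ has codimension $o(N)$, then
\begin{equation}\label{eq:codim}
p(\bu,M|_{E'})\le p(\bu,M)+o(1).
\end{equation}
Indeed, with probability tending to one, a uniform unit vector is within $o(1)$ of its normalized projection on $E'$. This event is independent of the normalized projection.

\begin{lemma}\label{lem:limit}
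If $g\in\cG$ depends only on $(z,y,G_1,\dots,G_{T_0})$, then $F_n(\bg;\phi)\to\sup_r\{\phi(r)+\Psi(g;r)\}$.
\end{lemma}
\begin{proof}
\emph{Lower bound.} Let $\vartheta$ have finitely supported $m$, and put $v=(r,m,0)$. By Lemma~\ref{lem:rep}, the empirical law of $(g_i,(Xv)_i)$ converges to the law of $(g,a_\vartheta)$ in the $1$-Wasserstein distance. Apply Lemmas~\ref{lem:lower} and~\ref{lem:P0}(2), and use the density of finitely supported sequences in $\ell^2$.

\emph{Upper bound.} The idea is to find, for each neuron, a block of fitted directions on which it has little mass. There we can insert the linear term of Lemma~\ref{lem:P0}(1) at almost no cost.

Fix $\epsilon>0$ and $J=\lceil\epsilon^{-2}\rceil$. We construct $T_0<T_1<\dots<T_J$. Given $T_j$, let $\cN_j$ be a finite $\epsilon$-net of the types with $m\in\bR^{T_j}$ in the range \eqref{eq:range}. For each $\vartheta\in\cN_j$, Lemma~\ref{lem:P0}(1) provides a function $\kappa_\vartheta$ of $(z,y,G_1,\dots,G_{T_j})$ such that
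\begin{equation}\label{eq:kappa}
|\kappa_\vartheta|\le C,\qquad\cP(u_{g,\vartheta}+\kappa_\vartheta\,\id)\le\cP_0(u_{g,\vartheta})+\epsilon .
\end{equation}
Since $(e_t)$ is a basis, we can choose $T_{j+1}$ so that each of these $\kappa_\vartheta$ is within $\epsilon$ of $\mathrm{span}(e_1,\dots,e_{T_{j+1}})$ in $L^2$. Take $Y=Y^{(T_J)}$. The constants below do not depend on $\epsilon$.

Write $w=(r,m_1,\dots,m_{d'})$. Only $\|w\|\le C$ contributes to $F_n$. Every such $w$ lies in one of the sets
\[
W_j=\Big\{w:\sum_{T_j<t\le T_{j+1}}m_t^2\le C^2\epsilon^2\Big\},\qquad0\le j<J,
\]
so it suffices to bound the contribution of each $W_j$.

Let $E$ be the span of the first $k+T_j$ coordinates, and decompose $w\in W_j$ as $v+\rho w'$ within the range \eqref{eq:range}. For $t>T_{j+1}$, the column $Y_t$ is orthogonal to $\mathbf e_1,\dots,\mathbf e_{T_{j+1}}$. With probability tending to one, $\boldsymbol\kappa_\vartheta$ is within $2\epsilon\sqrt n$ of the span of these vectors. The other nonzero coordinates of $w'$, those with $T_j<t\le T_{j+1}$, have norm at most $C\epsilon$. Hence
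\[
|\boldsymbol\kappa_\vartheta\cdot Xw'|\le C\epsilon d\qquad\text{for all }\vartheta\in\cN_j .
\]
Move $(b,v,\rho)$ to the nearest $\vartheta\in\cN_j$, replace $Xv$ by $\mathbf a_\vartheta$, and add $\boldsymbol\kappa_\vartheta\cdot Xw'$ to the exponent. Then drop the constraint $w\in W_j$. On the logarithmic scale of $F_n$, the contribution of $W_j$ is at most
\begin{equation}\label{eq:contribution}
\max_{\vartheta\in\cN_j}\Big\{\phi(r)-I(\vartheta)+p\big(\tilde\bu_\vartheta,X|_{E^\perp}\big)\Big\}+C\epsilon ,
\end{equation}
where $\tilde\bu_\vartheta$ lists the copies of $u_{g,\vartheta}+\kappa_\vartheta\,\id$. These copies are i.i.d.\ and $\mathcal F_{T_j}$-measurable.

Given $\mathcal F_{T_j}$, the matrix $X|_{E^\perp}$ has the law of $Q_{T_j}M$ up to rotation. This is also the law of an independent Gaussian $M'\in\bR^{n\times d'}$ restricted to the kernel of $(I_n-Q_{T_j})M'$, because that kernel is independent of $Q_{T_j}M'$. By \eqref{eq:codim}, Proposition~\ref{prop:perceptron} and \eqref{eq:kappa}, the free energy in \eqref{eq:contribution} is at most $\cP_0(u_{g,\vartheta})+2\epsilon$ with probability tending to one. Let $\epsilon\to0$.
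\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix $\epsilon>0$. Choose $T_0$ such that $g=\bE[g_*\mid z,y,G_1,\dots,G_{T_0}]$ satisfies $\|g-g_*\|_{L^2}\le\epsilon$. Lemma~\ref{lem:limit} gives
\begin{equation}\label{eq:near}
\max\cD_n\ge\cD_n(\bg)\to\cD_\infty(g)\ge\cD_\infty(g_*)-C\epsilon .
\end{equation}

For the opposite bound, set
\[
\cD^\vartheta(g')=-\bE\ell^*(y,g')-\tau\big(\cP_0(u_{g',\vartheta})-I(\vartheta)\big).
\]
These functionals are concave and continuous, hence weakly upper semicontinuous on the weakly compact set $\cG$. Their infimum over types with finitely supported $m$ is $\cD_\infty$. By compactness there is a \emph{finite} set $\Theta$ of such types with
\begin{equation}\label{eq:finite}
\min_{\vartheta\in\Theta}\cD^\vartheta(g')\le\cD_\infty(g_*)+\epsilon\qquad\text{for all }g'\in\cG .
\end{equation}
Let $v_\vartheta$ be the vectors given by Lemma~\ref{lem:rep}. The empirical law of $(y_i,((Xv_\vartheta)_i)_{\vartheta\in\Theta})$ converges in the $1$-Wasserstein distance to the law of $(y,(a_\vartheta)_{\vartheta\in\Theta})$. The latter vector uses only finitely many $G_t$, so an unused $G_t$ is available as extra randomness. By the gluing lemma, for each realization of the data there is $g'\in\cG$ such that this distance does not increase when $g_i^n$ and $g'$ are appended to the two vectors. Lemmas~\ref{lem:lower} and~\ref{lem:P0}(2) then give
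\[
\cD_n(g^n)\le\min_{\vartheta\in\Theta}\cD^\vartheta(g')+\epsilon
\]
with probability tending to one. Together with \eqref{eq:near} and \eqref{eq:finite}, this proves (a).

By (a), \eqref{eq:near} and the strong concavity of $\cD_n$, we have $\|g^n-\bg\|^2/n\le C\epsilon$ with probability tending to one. Since $\epsilon$ is arbitrary, the law of large numbers and \eqref{eq:kkt} prove (b) for $\mu_n$. Inequality \eqref{eq:growth} extends it to near-minimizers.

Finally, the left side of (c) equals $F_n(g^n;\phi)-F_n(g^n;0)$. We have $|F_n(g^n;\phi)-F_n(\bg;\phi)|\le C\|g^n-\bg\|/\sqrt n$, so (c) follows from Lemma~\ref{lem:limit}. \qed

\section{Generalization and Feature Learning}
\subsection{Test Error}

The law of the test prediction can be read from the \emph{sign} of the limiting dual variable.

\begin{assumption}\label{as:density}
On some open interval $\mathcal J\supset A'([-B,B])$, the law of $y$ given $z$ has a positive density $\pi(t\mid z)$.
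\end{assumption}

This holds in Example~\ref{ex:reg}. It also holds in Example~\ref{ex:cls} with any amount of random label smoothing.

\begin{theorem}\label{thm:test}
Suppose Assumptions~\ref{as:main} and~\ref{as:density} hold, and let $(x,y)$ be a fresh sample. The conditional law of $(U^\top x,f_n(x))$ given the training data converges weakly to the law of a pair $(z,f_\infty)$, determined by
\[
\bP\big(A'(f_\infty)<t\mid z\big)=\bP\big(g_*<0\mid z,\,y=t\big)\qquad\text{for a.e. }(z,t)\in\bR^k\times\mathcal J .
\]
Moreover, the test risk $\bE_{x,y}\,\ell(y,f_n(x))$ converges to $\bE\big[A(f_\infty)-\bE[y\mid z]\,f_\infty\big]$.
\end{theorem}
\begin{proof}
Add $(x,y)$ to the training set, keeping $\beta$ fixed. Let $\mu^+$ and $f^+$ be the new solution. Let $g_i^+$ be its dual variables at the old samples and $g^+$ the one at the new sample. Put $\delta=f^+(x)-f_n(x)$. The Gibbs forms \eqref{eq:kkt} give
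\[
\sum_{i\le n}(g_i^+-g_i^n)\big(f^+(x_i)-f_n(x_i)\big)+\frac{\KL(\mu^+\|\mu_n)+\KL(\mu_n\|\mu^+)}\beta=-g^+\delta .
\]
The first term is at least $c\sum_i(g_i^+-g_i^n)^2$. By Pinsker's inequality, the second is at least $\delta^2/(\beta B^2)$. Hence $g^+\delta\le0$ and $|\delta|\le\beta B^2|g^+|$. It follows that
\begin{equation}\label{eq:loo}
A'(f_n(x))-y=\gamma\,g^+\ \text{ for some }\gamma\in[1,C],\qquad\sum_{i\le n}(g_i^+-g_i^n)^2\le C .
\end{equation}
Given $z$, the label $y$ is independent of $f_n(x)$. Assumption~\ref{as:density} and \eqref{eq:loo} thus imply that $\bP(|g^+|\le\eta)\to0$ as $\eta\to0$, uniformly in $n$. By exchangeability and Theorem~\ref{thm:main}(b), $(z,y,g^+)$ converges in law to $(z,y,g_*)$. In particular $\bP(g_*=0)=0$.

Let $\Pi_n(z,t)=\bP_x(A'(f_n(x))<t\mid z)$. For bounded continuous $\varphi$, set $R_n=\bE_{z,y}[\varphi(z,y)\Pi_n(z,y)]$. By \eqref{eq:loo},
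\[
\bE R_n=\bE[\varphi(z,y)\one\{g^+<0\}]\to R:=\bE[\varphi(z,y)\one\{g_*<0\}].
\]
To compute $\bE R_n^2$, take two fresh samples. By the second bound in \eqref{eq:loo} and exchangeability, adding one of them changes the dual variable of the other by $O(1/n)$ in mean square. Theorem~\ref{thm:main}(b) for $n+2$ samples then gives $\bE R_n^2\to R^2$. Hence $R_n\to R$. Since $0\le\Pi_n\le1$, this extends to all integrable $\varphi$.

Choose $[t_0,t_1]\subset\mathcal J$ containing $A'([-B,B])$ in its interior. For bounded $\Upsilon(z,t)$ with a bounded derivative in $t$,
\[
\bE_x\Upsilon\big(z,A'(f_n(x))\big)=\bE\Upsilon(z,t_1)-\bE_z\int_{t_0}^{t_1}\partial_t\Upsilon(z,t)\,\Pi_n(z,t)\,\rd t .
\]
The last term is $R_n$ for the integrable function $\varphi=\one_{[t_0,t_1]}\,\partial_t\Upsilon/\pi$. The laws in question are tight, so this proves their convergence and identifies the limit. The test risk corresponds to one choice of $\Upsilon$.
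\end{proof}

\subsection{Onset of Feature Learning}

We measure feature learning by $\al(\mu)=\int\min(\|U^\top w\|,1)\,\rd\mu$, which tends to zero for $\mu=\nu$. Let $g_0$ be the unique maximizer on $\cG$ of
\[
\cD_0(g)=-\bE\ell^*(y,g)-\tau\Psi(g;0).
\]
This is the limiting dual of a network whose neurons ignore the target directions. The next theorem does not need Assumption~\ref{as:density}, so it covers noiseless classification.

\begin{theorem}\label{thm:feature}
Suppose Assumption~\ref{as:main} holds, and let $\mu$ be a near-minimizer.
\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item If $\Psi(g_0;r)<\Psi(g_0;0)$ for all $r\neq0$, then $\al(\mu)\to0$. Moreover, the test prediction $f_\mu(x)$ is within $o(1)$ in $L^1$ of a variable independent of the test label.
\item If $\Psi(g_0;r)>\Psi(g_0;0)$ for some $r$, then there is $c>0$ such that $\al(\mu)\ge c$ with probability tending to one.
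\end{enumerate}
\end{theorem}
\begin{proof}
(i) We have $\cD_\infty\le\cD_0$ with equality at $g_0$, so $g_*=g_0$. Fix $\delta>0$ and let $\phi(r)=\eta\,(\min(\|r\|,1)-\delta)_+$. The function $\Psi(g_0;\cdot)$ is continuous and tends to $-\infty$, so for small $\eta>0$ the limit in Theorem~\ref{thm:main}(c) is zero. The Donsker--Varadhan inequality and \eqref{eq:growth} give
\[
\int\phi(U^\top w)\,\rd\mu\le\frac1d\KL(\mu\|\mu_n)+\frac1d\log\int e^{d\phi(U^\top w)}\rd\mu_n\to0 .
\]
Since $\delta$ is arbitrary, $\al(\mu)\to0$. Finally, $\bE_x|f_\mu(x)-f_\mu(x-UU^\top x)|\le C\,\al(\mu)$, and $x-UU^\top x$ is independent of $y$.

(ii) We first show that $\Delta=\cD_0(g_0)-\cD_\infty(g_*)$ is positive. Otherwise $\cD_0(g_*)\ge\cD_0(g_0)$. Then $g_*=g_0$ and $\cD_\infty(g_0)=\cD_0(g_0)$, which contradicts the hypothesis.

Take $\phi(r)=-K\min(\|r\|,1)$. The Fenchel and Donsker--Varadhan inequalities give, for every $\bg$,
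\[
\cL(\mu)+\lambda d\,K\,\al(\mu)\ge-\frac1n\sum_i\ell^*(y_i,g_i)-\lambda d\,F_n(\bg;\phi).
\]
Choose $K$ large, and choose $g$ close to $g_0$ and depending on finitely many $G_t$. By Lemma~\ref{lem:limit}, the right side has a limit of at least $\cD_0(g_0)-\Delta/2$. Since $\cL(\mu)\to\cD_0(g_0)-\Delta$, the claim follows.
\end{proof}

For even activations, the auxiliary space $\Omega$ disappears from the criterion. Define
\[
\Psi^\circ(g;r)=\sup_{b,\rho}\Big\{\cP\big(t\mapsto-\beta g\,\sigma_b(r\cdot z+\rho t)\big)-\frac{\|r\|^2+\psi(\rho^2)}2\Big\}.
\]

\begin{corollary}\label{cor:even}
Suppose all $\sigma_b$ are even.
\begin{enumerate}[label=(\arabic*),itemsep=0mm]
\item $g_0$ is the maximizer of $-\bE\ell^*(y,g)-\tau\Psi^\circ(g;0)$ over the elements of $\cG$ that depend on $y$ alone, and $\Psi(g_0;\cdot)=\Psi^\circ(g_0;\cdot)$.
\item For fixed $\beta$, case (i) of Theorem~\ref{thm:feature} holds for all small $\alpha$.
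\item Suppose also that the family $\{\sigma_b\}$ is closed under negation, that $\bE y=A'(0)$, and that $y$ is correlated with some $\sigma_b(r\cdot z+\rho G_1)$. For fixed $\beta$, case (ii) holds for all large $\alpha$.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Let $g$ be a function of $y$. Apply \eqref{eq:slice} with $E$ the range of $U$, and then Proposition~\ref{prop:perceptron}. This gives $F_n(\bg;\phi)\to\sup_r\{\phi(r)+\Psi^\circ(g;r)\}$. Comparing with Lemma~\ref{lem:limit} for all $\phi$ yields $\Psi(g;\cdot)=\Psi^\circ(g;\cdot)$.

For even $u$, the map $\kappa\mapsto\cP(u+\kappa\,\id)$ is even and convex, so $\cP_0(u)=\cP(u)$. Taking $m=0$, we obtain for every $g\in\cG$
\[
\Psi(g;0)\ge\Psi^\circ(g;0)\ge\Psi^\circ(\bE[g\mid y];0).
\]
The second inequality follows from convexity, by averaging copies of $g$ that are conditionally i.i.d.\ given $y$. Thus $\cD_0(\bE[g\mid y])\ge\cD_0(g)$, which proves (1).

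(2) For $\alpha\le1$, only $\rho\in[1/C,C]$ matters. For $u(t)=-\beta g_0\sigma_b(\rho t)$, the function $\Phi^u_\zeta(0,\cdot)$ is even and has bounded second derivative. Therefore $\Phi^u_\zeta(0,r\cdot z/\rho)\le\Phi^u_\zeta(0,0)+C(r\cdot z)^2$. This gives $\Psi^\circ(g_0;r)-\Psi^\circ(g_0;0)\le(C\alpha-\frac12)\|r\|^2$.

(3) For large $\alpha$, only $\rho^2\le C\alpha$ matters. Jensen's inequality gives $\cP(u)\ge\alpha\bE u(G)$, with $G$ an independent standard Gaussian. Take $\zeta=\alpha^{-1/2}$ on $[0,1-\alpha^{-2})$ and $\zeta=1$ afterwards. Since $\|u\|_\infty\le C$ and $\|u'\|_\infty^2\le C\alpha$, this choice gives $\cP(u)\le\alpha\bE u(G)+C\sqrt\alpha\log\alpha$.

Hence $0\le\tau\Psi^\circ(g;0)\le B|\bE g|+o(1)$ as $\alpha\to\infty$, uniformly in $g$. The centered variable $A'(0)-y$ minimizes $\bE\ell^*(y,g)$, so $g_0\to A'(0)-y$ in $L^2$ and $\tau\Psi^\circ(g_0;0)\to0$. On the other hand,
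\[
\liminf_{\alpha\to\infty}\tau\Psi^\circ(g_0;r)\ge\big|\mathrm{Cov}\big(y,\sigma_b(r\cdot z+\rho G_1)\big)\big|>0 .\qedhere
\]
\end{proof}

\section*{Conclusion}

We determined the high-dimensional limit of the finite-sum problem that EFP solves, when the sample size is proportional to the dimension. One strongly concave problem describes the optimal value, the training outputs and the learned features. Under a density condition on the labels, it also gives the test error.

Three questions remain open. The first is the exact test error for binary labels with no smoothing. The second is whether the criterion of Theorem~\ref{thm:feature} is monotone in $\alpha$, and what happens in its borderline case. The third is the limit of EFP when the Gibbs measures are replaced by the output of a polynomial-time sampler.

\begin{thebibliography}{99}\small
\bibitem[Aizenman et al.(2003)]{ass2003} M.~Aizenman, R.~Sims, and S.~Starr. Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \emph{Phys. Rev. B}, 2003.
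\bibitem[Aubin et al.(2018)]{aubin2018} B.~Aubin, A.~Maillard, J.~Barbier, F.~Krzakala, N.~Macris, and L.~Zdeborov\'a. The committee machine: computational to statistical gaps in learning a two-layers neural network. \emph{NeurIPS}, 2018.
\bibitem[Auffinger and Chen(2015)]{auffinger2015} A.~Auffinger and W.-K.~Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.}, 2015.
\bibitem[Bach(2015)]{bach2015} F.~Bach. Duality between subgradient and conditional gradient methods. \emph{SIAM J. Optim.}, 2015.
\bibitem[Bolthausen(2014)]{bolthausen2014} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 2014.
\bibitem[Camilli et al.(2026)]{camilli2026} F.~Camilli, P.~Contucci, F.~Gerace, and E.~Mingione. Free energy of single-layer neural networks: general bounds beyond convexity and an exact Gaussian-mixture formula. arXiv:2612.04281, 2026.
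\bibitem[Chen et al.(2023a)]{chen2023efp} F.~Chen, Z.~Ren, and S.~Wang. Entropic fictitious play for mean field optimization problem. \emph{JMLR}, 2023.
\bibitem[Chen et al.(2023b)]{chen2023tap} W.-K.~Chen, D.~Panchenko, and E.~Subag. Generalized TAP free energy. \emph{Comm. Pure Appl. Math.}, 2023.
\bibitem[Chizat(2022)]{chizat2022} L.~Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. \emph{TMLR}, 2022.
\bibitem[Erba et al.(2025)]{erba2025} V.~Erba, E.~Troiani, L.~Zdeborov\'a, and F.~Krzakala. The nuclear route: sharp asymptotics of ERM in overparameterized quadratic networks. arXiv:2505.17958, 2025.
\bibitem[Gy\"orgyi and Reimann(2000)]{gyorgyi2000} G.~Gy\"orgyi and P.~Reimann. Beyond storage capacity in a single model neuron: continuous replica symmetry breaking. \emph{J. Stat. Phys.}, 2000.
\bibitem[Jagannath and Tobasco(2016)]{jagannath2016} A.~Jagannath and I.~Tobasco. A dynamic programming approach to the Parisi functional. \emph{Proc. Amer. Math. Soc.}, 2016.
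\bibitem[Mei and Montanari(2022)]{mei2022} S.~Mei and A.~Montanari. The generalization error of random features regression: precise asymptotics and the double descent curve. \emph{Comm. Pure Appl. Math.}, 2022.
\bibitem[Mei et al.(2018)]{mei2018} S.~Mei, A.~Montanari, and P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 2018.
\bibitem[Montanari and Urbani(2025)]{montanari2025} A.~Montanari and P.~Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269, 2025.
\bibitem[Montanari and Wang(2026)]{montanari2026} A.~Montanari and Z.~Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434, 2026.
\bibitem[Mourrat(2021)]{mourrat2021} J.-C.~Mourrat. Nonconvex interactions in mean-field spin glass models. \emph{Probab. Math. Phys.}, 2021.
\bibitem[Mousavi-Hosseini et al.(2025)]{mousavi2025} A.~Mousavi-Hosseini, D.~Wu, and M.~A.~Erdogdu. Learning multi-index models with neural networks via mean-field Langevin dynamics. \emph{ICLR}, 2025.
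\bibitem[Nitanda et al.(2022)]{nitanda2022} A.~Nitanda, D.~Wu, and T.~Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.
\bibitem[Nitanda et al.(2023)]{nitanda2023} A.~Nitanda, K.~Oko, D.~Wu, N.~Takenouchi, and T.~Suzuki. Primal and dual analysis of entropic fictitious play for finite-sum problems. arXiv:2303.02957, 2023.
\bibitem[OpenAI(2026)]{openai2026} OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, 2026.
\bibitem[Panchenko(2013)]{panchenko2013} D.~Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.
\bibitem[Sellke(2024)]{sellke2024} M.~Sellke. Optimizing mean field spin glasses with external field. \emph{Electron. J. Probab.}, 2024.
\bibitem[Shang et al.(2026)]{shang2026} Z.~Shang, T.~Wakayama, G.~Lecu\'e, and T.~Suzuki. The geometry of statistical feature learning in mean-field Langevin dynamics. arXiv:2606.31429, 2026.
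\bibitem[Silverstein(1985)]{silverstein1985} J.~W.~Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. \emph{Ann. Probab.}, 1985.
\bibitem[Subag(2024)]{subag2024} E.~Subag. Free energy landscapes in spherical spin glasses. \emph{Duke Math. J.}, 2024.
\bibitem[Suzuki et al.(2023)]{suzuki2023} T.~Suzuki, D.~Wu, K.~Oko, and A.~Nitanda. Feature learning via mean-field Langevin dynamics: classifying sparse parities and beyond. \emph{NeurIPS}, 2023.
\bibitem[Thrampoulidis et al.(2018)]{thrampoulidis2018} C.~Thrampoulidis, E.~Abbasi, and B.~Hassibi. Precise error analysis of regularized $M$-estimators in high dimensions. \emph{IEEE Trans. Inf. Theory}, 2018.
\end{thebibliography}

\appendix
\section{Free energy with independent potentials}\label{app:perceptron}

We prove Proposition~\ref{prop:perceptron}. The upper bound uses the contact-point method of \citet{mourrat2021}, and the lower bound uses the cavity scheme of \citet{ass2003}. Write $V(\zeta)=\bE\Phi_\zeta^u(0,0)$. A \emph{pattern} is a term $u_i(x_i\cdot w)$ with a fresh copy $u_i$ of $u$ and a fresh standard Gaussian vector $x_i$. With probability tending to one, adding or deleting $o(N)$ patterns changes the exponent by $o(N)$ uniformly on the sphere. We may therefore take the number of patterns to be Poisson with mean $\alpha N$.

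\subsection{Standard facts}

\paragraph{The Parisi equation.} We use the following facts from \citet{auffinger2015} and \citet{jagannath2016}. Their derivations use only bounds on the derivatives of the terminal condition. The space derivatives of $\Phi=\Phi^u_\zeta$ are bounded uniformly in $\zeta$, and $|\partial_t\Phi|\le\|u'\|_\infty$. Let $\xi$ solve $\rd\xi_q=\zeta(q)\partial_t\Phi(q,\xi_q)\rd q+\rd W_q$ with $\xi_0=0$. Then $\partial_t\Phi(q,\xi_q)$ is a continuous martingale, so
\[
\Gamma(q)=\bE\big[\partial_t\Phi(q,\xi_q)^2\big]
\]
is continuous and nondecreasing. The expectation here includes $u$. The derivative of $V$ in a direction $(\dot u,\dot\zeta)$ is
\begin{equation}\label{eq:variation}
\bE\,\dot u(\xi_1)+\frac12\int_0^1\Gamma(q)\,\dot\zeta(q)\,\rd q .
\end{equation}
Since $\Gamma$ is nonnegative and nondecreasing, linear interpolation gives
\begin{equation}\label{eq:monotone}
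\int_q^1(\zeta-\bar\zeta)\le0\ \text{ for all }q\in[0,1]\quad\Longrightarrow\quad V(\zeta)\le V(\bar\zeta).
\end{equation}

\paragraph{Overlaps.} Let $\langle\cdot\rangle$ average over independent replicas $w^1,w^2,\dots$ from a random measure on a unit sphere, and put $R_{ab}=w^a\cdot w^b$. The Ghirlanda--Guerra (GG) identities state that, given $(R_{ab})_{a,b\le j}$, the overlap $R_{1,j+1}$ has law $\frac1j(\mathrm{Law}(R_{12})+\sum_{a=2}^j\delta_{R_{1a}})$.

Suppose that a sequence of overlap arrays converges in law under $\bE\langle\cdot\rangle$ to an array satisfying these identities. Then the limiting law $\zeta$ of $R_{12}$ is supported on $[0,1]$. It determines the array, which is a limit of Ruelle cascades. Consequently, for fresh Gaussian vectors $x_i$,
\begin{equation}\label{eq:cavity}
\bE\log\Big\langle\exp\sum_{i\le j}u_i(x_i\cdot w)\Big\rangle\to\sum_{i\le j}\bE\Phi^{u_i}_\zeta(0,0).
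\end{equation}
See \citet[Section 1.3 and Chapter 2]{panchenko2013}. By truncation, \eqref{eq:cavity} applies to admissible potentials and to concave quadratics. In both cases the exponent and its exponential have bounded second moments.

\subsection{The enriched model}

Let $\bar\zeta$ have atoms $0=q_0<\dots<q_K<1$, and put $\zeta_l=\bar\zeta(q_l)$, so that $\zeta_K=1$. Let $(v_\gamma)_{\gamma\in\mathbb N^K}$ be the Ruelle cascade with parameters $\zeta_0,\dots,\zeta_{K-1}$. Attach independent $\cN(0,I_N)$ vectors $\eta_{\gamma|l}$ to its vertices. Let $H_p$, for $1\le p\le\log N$, be independent centered Gaussian fields with covariance $(w\cdot w')^p$. For $a\in[0,\alpha]$, $h\in[0,\infty)^K$ and $c_p\in[0,3]$, define
\begin{align*}
\varphi(a,h,c)=\log\sum_\gamma v_\gamma\int\exp\Big(&\sum_{i\le\mathrm{Poi}(aN)}u_i(x_i\cdot w)+\sum_{l=1}^K\Big(\sqrt{Nh_l}\,\eta_{\gamma|l}\cdot w-\frac{Nh_l}2\Big)\\
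&+N^{3/8}\sum_p2^{-p}c_pH_p(w)\Big)\rd\omega_N(w),
\end{align*}
and let $\bar\varphi=\bE\varphi$. The last sum is a small perturbation. It changes $\bar\varphi$ by $O(N^{3/4})$, and Gaussian integration by parts gives $|\partial_{c_p}\bar\varphi|\le CN^{3/4}$.

Let $\mathsf J\in\{0,\dots,K\}$ be the depth of the last common ancestor of two sampled leaves. The invariance property of cascades \citep[Chapter 2]{panchenko2013} has two consequences. First, $\bE\langle\one\{\mathsf J\le l\}\rangle=\zeta_l$ for all values of the parameters. Second, $\varphi$ has bounded variance given the patterns and the $H_p$. The change in $\varphi$ from one extra pattern has bounded second moment. The Poisson and Gaussian Poincar\'e inequalities therefore give
\begin{equation}\label{eq:conc}
\bE|\varphi-\bar\varphi|\le C\sqrt N .
\end{equation}

Put $\delta=N^{-3/16}$. Call a vector $c$ with entries in $[1,2]$ \emph{regular} if, for every $p$, we have $\partial_{c_p}^2\bar\varphi\le2N^{7/8}$ and the second difference of $\bar\varphi$ in $c_p$ with step $\delta$ is at most $2N^{7/8}\delta^2$.

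\begin{lemma}\label{lem:GG}
Along any sequence of parameters with regular $c$, every limiting overlap array satisfies the GG identities. For fixed $(a,h)$, a uniformly random $c$ is regular with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Fix $p$ and let $H=N^{3/8}2^{-p}H_p$. Then $\bE\langle(H-\langle H\rangle)^2\rangle=\partial_{c_p}^2\bar\varphi\le2N^{7/8}$. Convexity of $\varphi$ in $c_p$ and \eqref{eq:conc} give
\[
\bE|\langle H\rangle-\bE\langle H\rangle|\le2N^{7/8}\delta+C\sqrt N/\delta=O(N^{11/16}).
\]
So $\bE\langle|H-\bE\langle H\rangle|\rangle=o(N^{3/4})$, while $H$ has covariance $N^{3/4}4^{-p}R_{12}^p$. Gaussian integration by parts yields the GG identities tested against $R_{1,j+1}^p$ \citep[Section 3.2]{panchenko2013}.

The bound on $\partial_{c_p}\bar\varphi$ shows that the second derivative and the second difference have averages over $c_p\in[1,2]$ of at most $CN^{3/4}$ and $CN^{3/4}\delta^2$. Both are nonnegative. Markov's inequality and a union bound over $p\le\log N$ prove the second claim.
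\end{proof}

\subsection{Upper bound}

Let $\bar Q_l=\bE\langle q_{\mathsf J}\one\{\mathsf J\ge l\}\rangle$, which depends only on $\bar\zeta$. For $\epsilon>0$, consider
\[
\Xi(a,h,c)=\bar\varphi(a,h,c)-Na\big(V(\bar\zeta)+\epsilon\big)+\frac N2\sum_lh_l\bar Q_l-N^{7/8}\sum_p\big(c_p-\tfrac32\big)^2 .
\]
We bound $\Xi$ at $a=0$, and then show that its maximum is attained there.

\emph{The value at $a=0$.} Let $s\ge1$ and $\xi\sim\cN(0,I_N/s)$. The spherical average of $e^{t\,\eta\cdot w}$ increases with $t\ge0$, so
\[
e^{\|\eta\|^2/2s}=\bE e^{\eta\cdot\xi}\ge\bP(\|\xi\|^2\ge N)\int e^{\sqrt N\eta\cdot w}\rd\omega_N .
\]
Rescaling the chi-square density gives $\bP(\|\xi\|^2\ge N)\ge s^{N/2}e^{-(s-1)(N+1)/2}\,\bP(N\le\chi^2_N\le N+1)$. Therefore
\[
\log\int e^{\sqrt N\eta\cdot w}\rd\omega_N\le\frac{\|\eta\|^2}{2s}+\frac N2\psi(s)+s+C\log N .
\]
Let $\Lambda_l=\int_{q_l}^1\bar\zeta$. Set $s_0=1/\Lambda_0\ge1$ and $s_l=s_{l-1}+\zeta_{l-1}h_l$. Apply the last bound with $s=s_K$. The cascade recursion then consists of Gaussian integrals, and it gives
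\[
\bar\varphi(0,h,c)\le\frac N2\Big[\psi(s_K)+\sum_{l=1}^K\frac1{\zeta_{l-1}}\log\frac{s_l}{s_{l-1}}-\sum_{l=1}^Kh_l\Big]+s_K+o(N).
\]
Put $t_l=s_l\Lambda_l$, so that $t_0=1$. We have $1-\bar Q_l=\Lambda_l+\zeta_{l-1}q_l$ and $\Lambda_{l-1}-\Lambda_l=\zeta_{l-1}(q_l-q_{l-1})$. Summation by parts and direct integration give
\[
s_K-\sum_lh_l(1-\bar Q_l)=t_K+\sum_l\frac{t_{l-1}-t_l}{\zeta_{l-1}},\qquad
2S(\bar\zeta)=\log\Lambda_K+\sum_l\frac1{\zeta_{l-1}}\log\frac{\Lambda_{l-1}}{\Lambda_l}.
\]
Combining the last two displays,
\[
\Xi(0,h,c)\le NS(\bar\zeta)-\frac N2\sum_{l=1}^K\Big(\frac1{\zeta_{l-1}}-\frac1{\zeta_l}\Big)\psi(t_l)+s_K+o(N).
\]
The function $\psi$ is nonnegative and grows linearly. Hence $\Xi(0,h,c)\le NS(\bar\zeta)+o(N)$ uniformly, and for large $N$ it tends to $-\infty$ as $\|h\|\to\infty$. The patterns add at most $CN$ to $\bar\varphi$. So $\Xi$ attains its maximum at some point $(a,h,c)$.

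\emph{The maximum has $a=0$ for large $N$.} Suppose that $a>0$ along a subsequence. The penalty on $c$ forces $\sum_p(c_p-\frac32)^2=O(N^{-1/8})$, and maximality then implies that $c$ is regular. Pass to a limiting overlap array, and let $\zeta$ be the law of $R_{12}$.

Gaussian integration by parts gives $\partial_{h_l}\bar\varphi=-\frac N2\bE\langle R_{12}\one\{\mathsf J\ge l\}\rangle$. The condition $\partial_{h_l}\Xi\le0$ thus reads $\bE\langle R_{12}\one\{\mathsf J\ge l\}\rangle\ge\bar Q_l$. For $0\le q<q_K$, let $l$ be the first index with $q_l>q$. Then
\[
\bE\langle(R_{12}-q)_+\rangle\ge\bE\langle(R_{12}-q)\one\{\mathsf J\ge l\}\rangle\ge\bE\langle(q_{\mathsf J}-q)_+\rangle .
\]
In the limit, $\int_q^1(1-\zeta)\ge\int_q^1(1-\bar\zeta)$. This is also true for $q\ge q_K$, where the right side vanishes. By \eqref{eq:monotone}, $V(\zeta)\le V(\bar\zeta)$.

On the other hand, $\partial_a\Xi\ge0$ at a maximum with $a>0$. By \eqref{eq:cavity},
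\[
V(\bar\zeta)+\epsilon\le\frac1N\partial_a\bar\varphi=\bE\log\langle e^{u(x\cdot w)}\rangle\to V(\zeta),
\]
which is a contradiction.

Comparing the maximum with the point $a=\alpha$, $h=0$, $c_p=\frac32$, we obtain $\limsup\bE\,p(\bu,M)\le S(\bar\zeta)+\alpha(V(\bar\zeta)+\epsilon)$. Any $\zeta$ can be approximated in $L^1$ by such a $\bar\zeta\ge\zeta$: round its mass down to a finite grid in $[0,1)$ and mix in a small atom at $0$. This does not increase $S$, and $V$ is continuous by \eqref{eq:variation}. Hence $\limsup\bE\,p(\bu,M)\le\cP(u)$.

\subsection{Lower bound}

Let $P_N$ be the expected log-partition function in dimension $N$ with $\mathrm{Poi}(\alpha N)$ patterns. Let $N_1\le N$ satisfy $N_1\to\infty$ and $N-N_1\gg N^{3/4}$, and suppose that the slopes $(P_N-P_{N_1})/(N-N_1)$ are bounded.

For $N_1\le j\le N$, let $Z_j$ be the partition function in dimension $j$ with $\mathrm{Poi}(\alpha j)$ patterns, no cascade, and the perturbation $N^{3/8}\sum_p2^{-p}c_pH_p$. Let $Z_j'$ be the same with $\mathrm{Poi}(\alpha(j-1))$ patterns, and let $\langle\cdot\rangle$ be its Gibbs average. The average of
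\[
\Delta(j,c)=\bE\log Z_j-\bE\log Z_{j-1}
\]
over $N_1<j\le N$ and uniform $c$ equals the slope up to $o(1)$. We bound $\Delta(j,c)$ in two steps.

First, $\bE\log Z_j-\bE\log Z_j'$ is the left side of \eqref{eq:cavity} with $\mathrm{Poi}(\alpha)$ patterns.

Second, removing one dimension amounts to imposing one linear constraint. Let $H$ be the exponent of $Z_j'$, and let $x\sim\cN(0,I_j)$ be fresh. The average $Z^\perp$ of $e^H$ over the unit sphere of $x^\perp$ has the law of $Z_{j-1}$. If $\varrho_j$ is the density of $w_1$ at $0$ under $\omega_j$, then
\[
\frac{\varrho_j}{\|x\|}Z^\perp=\lim_{t\to0}\frac1{2t}\int\one\{|x\cdot w|\le t\}\,e^{H}\rd\omega_j,
\qquad\bE\log\frac{\varrho_j}{\|x\|}\to-\frac12\log2\pi .
\]
Write $x=(x'+\sqrt\epsilon\,x'')/\sqrt{1+\epsilon}$ with independent standard Gaussians $x'$ and $x''$. Jensen's inequality and Fatou's lemma, applied to $x''$, give
\[
\bE\log Z_{j-1}-\bE\log Z_j'\le\bE\log\big\langle e^{u_\epsilon(x'\cdot w)}\big\rangle+o(1),\qquad
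u_\epsilon(t)=-\frac{t^2}{2\epsilon}+\frac12\log\Big(1+\frac1\epsilon\Big).
\]
The Parisi equation with terminal condition $u_\epsilon$ has a quadratic solution, and
\[
-\Phi^{u_\epsilon}_\zeta(0,0)=\frac12\int_0^1\Big(\frac1{\epsilon+\Lambda(q)}-\frac1{\epsilon+1-q}\Big)\rd q\ \uparrow\ S(\zeta)\qquad(\epsilon\downarrow0).
\]

By Jensen's inequality, the two steps show that $\Delta(j,c)\ge-C$. Lemma~\ref{lem:GG} applies to $Z_j'$ with the same proof. We can therefore select $j$ and a regular $c$ such that $\Delta(j,c)$ is at most the slope plus $o(1)$. Along any subsequence on which the overlap arrays of the selected systems converge, with overlap law $\zeta$, \eqref{eq:cavity} gives
\begin{equation}\label{eq:slope}
\liminf\frac{P_N-P_{N_1}}{N-N_1}\ge S(\zeta)+\alpha V(\zeta)\ge\cP(u).
\end{equation}
Take $N_1=\lceil\eta N\rceil$, use $|P_{N_1}|\le CN_1$, and let $\eta\to0$. This proves $\liminf P_N/N\ge\cP(u)$. Together with the upper bound and \eqref{eq:conc}, it proves Proposition~\ref{prop:perceptron}. \qed

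\section{Free energy with adversarial potentials}\label{app:robust}

For $j\ge2$, define the free energy of $j$ nearly orthogonal replicas by
\[
p_j(\bu,M)=\frac1{jN}\log\int\one\Big\{\max_{a\ne b}|R_{ab}|<\frac1j\Big\}\exp\Big(\sum_{a\le j}\sum_{i\le n}u_i\big((Mw^a)_i\big)\Big)\rd\omega_N^{\otimes j}.
\]
Dropping the indicator shows that $p_j\le p$. We first find a condition under which nothing is lost, and then show that the optimal linear term enforces it.

\begin{lemma}\label{lem:replicas}
In the setting of Proposition~\ref{prop:perceptron}, suppose that every minimizer $\zeta$ in the definition of $\cP(u)$ has $0$ in its support. Then, for all $j$ and $\epsilon>0$,
\[
\liminf_N\bP\big(p_j(\bu,M)\ge\cP(u)-\epsilon\big)>0 .
\]
\end{lemma}
\begin{proof}
Since $P_N/N\to\cP(u)$, we can choose $N_1$ with $N_1/N\to1$ so slowly that $N-N_1\gg N^{3/4}$ and the slopes converge to $\cP(u)$. By \eqref{eq:slope}, every limiting overlap law $\zeta$ of the selected systems is a minimizer.

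Let $\eta>0$ be the mass that $\zeta$ gives to $[0,1/(2j))$. Let $\mathcal E_l$ be the event that the first $l$ replicas have all mutual overlaps below $1/(2j)$ in absolute value. In the limit, the GG identities give $\bP(\mathcal E_l,\,R_{a,l+1}\ge1/(2j))=(1-\eta)\bP(\mathcal E_l)/l$ for each $a\le l$. A union bound yields $\bP(\mathcal E_{l+1})\ge\eta\,\bP(\mathcal E_l)$, so $\bP(\mathcal E_j)\ge\eta^{j-1}$. Thus, with probability bounded away from zero, the Gibbs mass of $\mathcal E_j$ in the selected system is bounded away from zero. The free energy of that system converges to $\cP(u)$.

It remains to return to the original system. The perturbation has expected supremum $O(N^{7/8})$, and the numbers of patterns differ by $o(N)$. The dimensions also differ by $o(N)$, which we handle by applying the argument for \eqref{eq:codim} to each replica. These changes move the exponent by $o(N)$ and the overlaps by $o(1)$.
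\end{proof}

\begin{lemma}\label{lem:zero}
Let $u$ be admissible and take finitely many values. There is a function $\kappa$ of $u$ with $|\kappa|\le\|u'\|_\infty$ and $\cP(u+\kappa\,\id)=\cP_0(u)$. For this $\kappa$, every minimizer $\zeta$ for $u+\kappa\,\id$ has $0$ in its support.
\end{lemma}
\begin{proof}
Existence follows from Lemma~\ref{lem:P0} and compactness. Let $\zeta$ be a minimizer, and put $\Phi=\Phi_\zeta^{u+\kappa\,\id}$. The pair $(\zeta,\kappa)$ is jointly optimal. By \eqref{eq:shift}, the derivative of $\Phi(0,0)$ in $\kappa$ is $\Lambda(0)\,\partial_t\Phi(0,0)$. Hence $\partial_t\Phi(0,0)=0$ almost surely, that is, $\Gamma(0)=0$.

Let $q_0$ be the minimum of the support of $\zeta$. We have $q_0<1$ because $S(\zeta)<\infty$. Suppose that $q_0>0$. By \eqref{eq:variation}, the derivative of $S+\alpha V$ in a direction $\dot\zeta$ that vanishes near $1$ is $\frac12\int D\,\dot\zeta$, where
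\[
D(q)=\alpha\Gamma(q)-\int_0^q\Lambda(s)^{-2}\rd s .
\]
Move a small amount of mass from a shrinking neighborhood of $q_0$ to a point $q\in[0,1)$. Optimality gives $\int_q^{q_0}D\ge0$ for every such $q$. In particular, $D(q_0)=0$ and $\int_0^{q_0}D\ge0$.

On $[0,q_0]$ the function $\Lambda$ is constant and $\xi$ is a Brownian motion. Therefore $\Gamma(q)=\sum_l\gamma_l(q/q_0)^l$ on this interval, where the $\gamma_l\ge0$ are the mean squared Hermite coefficients of $t\mapsto\partial_t\Phi(q_0,\sqrt{q_0}\,t)$. So $D$ is convex on $[0,q_0]$, vanishes at both endpoints, and has a nonnegative integral. It must vanish identically. This forces $\gamma_1>0$ and $\gamma_l=0$ for all $l\ge2$. With positive probability, $\partial_t\Phi(q_0,\cdot)$ is then a nonconstant affine function, which contradicts its boundedness.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
The constants $c$ and $C$ below do not depend on $j$. Take a finite net of probability laws on $\mathcal U$, and let $u$ have one of these laws. Choose $\kappa$ by Lemma~\ref{lem:zero}, so that Lemma~\ref{lem:replicas} applies to $u+\kappa\,\id$.

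On the domain of integration of $p_j$, the Gram matrix of the replicas has norm at most $2$. Their mean therefore has norm at most $\sqrt{2/j}$. When $\|M\|\le C\sqrt N$, deleting the linear terms $\kappa_i\,\id$ changes $p_j$ by at most $C/\sqrt j$. For large $j$ and i.i.d.\ copies of $u$, we conclude that $p_j(\bu,M)\ge\cP_0(u)-\epsilon/4$ with probability bounded away from zero.

For deterministic $\bu$, the law of $p_j(\bu,M)$ depends only on the empirical law of $\bu$. The potentials are bounded, so changing a fraction $\eta$ of them changes $p_j$ and $\cP_0$ by at most $C\eta$. If the net is fine enough, it follows that
\[
\liminf_N\ \min_{\bu\in\mathcal U^n}\bP\big(p_j(\bu,M)\ge\cP_0(\bu)-\epsilon/2\big)>0 .
\]

The gradient of $p_j$ in $M$ is a Gibbs average of the matrices $\frac1{jN}\sum_{a\le j}\bu'(Mw^a)\,(w^a)^\top$, where $\bu'$ acts coordinatewise. By the bound on the Gram matrix, their squared Frobenius norm is at most $C/(jN)$. Gaussian concentration and the last display first give $\bE p_j(\bu,M)\ge\cP_0(\bu)-\epsilon/2-o(1)$, uniformly in $\bu$. A second application gives, for large $N$,
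\[
\bP\big(p_j(\bu,M)<\cP_0(\bu)-\epsilon\big)\le\exp(-c\,\epsilon^2jN).
\]
Choose $j$ so large that this is at most $|\mathcal U|^{-n}e^{-KN}$. A union bound over $\bu$ and the inequality $p\ge p_j$ complete the proof.
\end{proof}

\end{document}
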